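\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}

\newcommand{\pr}{\textup{pr}}
\newcommand{\cov}{\textup{cov}}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\att}{\mathrm{ATT}}
\newcommand{\DID}{\mathrm{DID}}
\newcommand{\LDV}{\mathrm{LDV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp bracketing by difference-in-differences and lagged-dependent-variable adjustment when both are biased}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{DL} ordered the difference-in-differences and lagged-dependent-variable estimands without a parametric model. Their bracket contains the causal effect if parallel trends or ignorability holds. Both assumptions generally fail when treatment depends on a fixed effect and on the lagged outcome at once. We give a nonparametric theory for this case under monotonicity conditions. If the two kinds of selection act in the same direction, the effect lies inside the bracket; if they act in opposite directions, it lies at or beyond a known end. In the first case, the bracket is exactly the identified set for every observed distribution that meets the conditions of Ding and Li. We then obtain a sharp, scale-free bracket for the counterfactual distribution function of any ordered outcome, which needs no mean-reversion condition. Finally, in a dynamic panel model with $K+1$ pre-treatment periods and an arbitrary initial outcome, we give a bracket of width $O(K^{-1/2})$ and prove that this rate is optimal.
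\end{abstract}

\section{Introduction}

A before-after study with a control group can use the pre-treatment outcome in two ways. Difference-in-differences subtracts it, which is justified by parallel trends. Lagged-dependent-variable adjustment conditions on it, which is justified by ignorability. \citet{AP} showed in linear models that each method errs in a known direction when the other is correct. \citet{DL} removed the linear model: they ordered the two estimands when the control outcomes revert to the mean and the lagged outcomes of the two groups are stochastically ordered. \citet{PS24,PS26} placed a third estimand, matched difference-in-differences, between matching and difference-in-differences.

These nonparametric theorems compare functionals of the observed distribution. They bound the causal effect provided that one of the functionals equals it. Yet units often enter treatment because of both permanent characteristics and recent shocks \citep{AC}. Then ignorability generally fails, and so does parallel trends \citep{GSW,MTT}. \citet{DL} noted that their theorem does not locate the effect when both assumptions fail. They also asked for extensions to ordinal outcomes and to longer panels with both a fixed effect and a lagged outcome. The answers we know of use linear models. \citet{CF} studied the biases in a model of earnings dynamics. \citet{DFTV} found that bracketing holds only under further conditions when heterogeneity and feedback are both present. \citet[Section A2.6]{WX} derived both biases in a linear dynamic factor model, and proved the bracket for one factor whose loading stays within a band. A separate literature removes the bias as the number of pre-treatment periods tends to infinity \citep{AHi,Zhang,WX}.

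We prove three results. Theorem \ref{thm:mean} locates the true effect relative to the bracket, with two periods and no functional form, and shows that the bracket is sharp. It implies the theorem of \citet{DL}. Theorem \ref{thm:dist} gives a sharp bracket for the counterfactual distribution function, for continuous and discrete outcomes alike. With a continuous lagged outcome, its ends are lagged-dependent-variable adjustment and the changes-in-changes formula of \citet{AI}. Theorem \ref{thm:long} gives a bracket that is valid for every panel length and shrinks at the optimal rate. Two examples illustrate the results, and the appendix contains all proofs.

\section{Setup}

\subsection{Two estimands and their ordering}

Units are observed at times $t$ and $t+1$. Those with $G=1$ are treated between these times, and those with $G=0$ are never treated. We observe $G$, $Y_t=Y_t(0)$ and $Y_{t+1}=Y_{t+1}(G)$, where $Y_T(1)$ and $Y_T(0)$ are the potential outcomes at time $T$. All statements may be read conditionally on covariates. Write $E_g$ and $\pr_g$ for expectation and probability given $G=g$. Let $F_{g,T}$ and $Q_{g,T}$ be the distribution function and the left-continuous quantile function of $Y_T$ in group $g$.

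We assume that $p=\pr(G=1)\in(0,1)$ and that the propensity score $e(Y_t)=\pr(G=1\mid Y_t)$ is almost surely less than one. Then
\begin{equation}\label{eq:w}
w(y)=\frac{1-p}{p}\,\frac{e(y)}{1-e(y)}
\end{equation}
is the density of $F_{1,t}$ with respect to $F_{0,t}$. In statements about means, all outcomes are integrable and $E_0\{w(Y_t)|Y_{t+1}|\}<\infty$. Monotonicity of a conditional expectation always refers to some version of it.

The target is $\tau_\att=\mu_1-\mu_0$, where $\mu_1=E_1(Y_{t+1})$ and $\mu_0=E_1\{Y_{t+1}(0)\}$. With $\Delta_0(y)=E_0(Y_{t+1}-Y_t\mid Y_t=y)$, the two methods replace $\mu_0$ by
\[
\tilde\mu_{0,\DID}=E_1(Y_t)+E_0\{\Delta_0(Y_t)\},\qquad
\tilde\mu_{0,\LDV}=E_1(Y_t)+E_1\{\Delta_0(Y_t)\}.
\]
Put $\tilde\tau_\DID=\mu_1-\tilde\mu_{0,\DID}$ and $\tilde\tau_\LDV=\mu_1-\tilde\mu_{0,\LDV}$. Theorem 1 of \citet{DL} gives $\tilde\tau_\LDV\le\tilde\tau_\DID$ when
\begin{equation}\label{eq:DL}
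\Delta_0\text{ is non-increasing}\qquad\text{and}\qquad F_{1,t}\ge F_{0,t},
\end{equation}
and the reverse ordering when instead $F_{1,t}\le F_{0,t}$. They state the first requirement through a derivative and call it stationarity. We call it mean reversion.

\subsection{Selection on a fixed effect and the lagged outcome}

Let $U$ be an unobserved real-valued fixed effect. We refer to its value as the unit's type.

\begin{assumption}[Latent ignorability and latent parallel trends]\label{as:mean}
(a) $Y_{t+1}(0)\ci G\mid(U,Y_t)$; (b) $E\{Y_{t+1}(0)-Y_t\mid U\}$ is constant.
\end{assumption}

Ignorability, $Y_{t+1}(0)\ci G\mid Y_t$, is the case of a constant $U$. Parallel trends is the case $U=1-G$. In general, Assumption \ref{as:mean} implies neither of them.

The \emph{identified set} of a quantity under given assumptions is the set of its values over all data generating processes that satisfy the assumptions and yield the observed distribution. A bracket is \emph{sharp} if it equals this set.

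\section{Theory}

\subsection{Bracketing in a linear model}

A linear model shows what to expect. Following the discussion in \citet{DL}, include both a fixed effect and a lagged outcome:
\begin{equation}\label{eq:linear}
Y_{t+1}(0)=U+\lambda+\beta Y_t+\eps,\qquad \pr(G=1\mid U,Y_t,\eps)=\Psi(c_1U+c_2Y_t),
\end{equation}
where $\beta<1$, $E(\eps\mid U,Y_t)=0$ and $\Psi$ is strictly decreasing. Suppose that each type starts at its long-run mean up to a common shift, so that $E(Y_t\mid U)-U/(1-\beta)$ is constant.

\begin{proposition}\label{prop:linear}
In this model, suppose that neither $U$ nor $Y_t$ is a function of the other. Then $\tau_\att-\tilde\tau_\LDV$ has the sign of $c_1$, and $\tilde\tau_\DID-\tau_\att$ has the sign of $c_2$. Hence $\tau_\att$ lies between the two estimands if and only if $c_1c_2\ge0$.
\end{proposition}

Each bias is governed by one kind of selection. Proposition \ref{prop:linear} is close in spirit to the linear calculations cited in the introduction, and it shows that a restriction on the directions of selection cannot be avoided. We next remove the linear model.

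\subsection{Nonparametric bracketing of the average effect}

Define
\[
\pi(u,y)=\pr(G=1\mid U=u,Y_t=y),\qquad \Delta(u,y)=E\{Y_{t+1}(0)-Y_t\mid U=u,Y_t=y\}.
\]
Both biases are averages of conditional covariances between $\pi=\pi(U,Y_t)$ and $\Delta=\Delta(U,Y_t)$.

\begin{lemma}\label{lem:bias}
Under Assumption \ref{as:mean},
\[
\tilde\tau_\DID-\tau_\att=\frac{E\{\cov(\pi,\Delta\mid U)\}}{p(1-p)},\qquad
\tilde\tau_\LDV-\tau_\att=\frac1p\,E\left\{\frac{\cov(\pi,\Delta\mid Y_t)}{1-e(Y_t)}\right\}.
\]
\end{lemma}

Three conditions determine the signs.

\begin{condition}[Mean reversion within types]\label{c:rev}
$\Delta(u,y)$ is non-increasing in $y$.
\end{condition}

\begin{condition}[Selection on the lagged outcome]\label{c:lag}
Almost surely, (a) $\cov\{G,1(Y_t\le y)\mid U\}\ge0$ for all $y$; or (b) $\cov\{G,1(Y_t\le y)\mid U\}\le0$ for all $y$.
\end{condition}

\begin{condition}[Selection on the fixed effect]\label{c:fix}
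$\Delta(u,y)$ is non-decreasing in $u$, and $\pi(u,y)$ is (a) non-increasing in $u$; or (b) non-decreasing in $u$.
\end{condition}

Conditions \ref{c:rev} and \ref{c:lag} are those of \citet{DL}, imposed within types. In particular, Condition \ref{c:lag}(a) says that the treated have stochastically smaller lagged outcomes in each type that contains both groups. It holds whenever $\pi(u,y)$ is non-increasing in $y$. Condition \ref{c:fix}(a) says that, among units with the same lagged outcome, those with better prospects are less likely to be treated. It is a monotone confounding condition of the kind that \citet{V08} used to sign the bias of covariate adjustment.

\begin{theorem}\label{thm:mean}
(i) Under Assumption \ref{as:mean} and Condition \ref{c:rev}, the effect is located as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Condition \ref{c:fix}(a) & Condition \ref{c:fix}(b)\\
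\hline
Condition \ref{c:lag}(a) & $\tilde\tau_\LDV\le\tau_\att\le\tilde\tau_\DID$ & $\tau_\att\le\min(\tilde\tau_\LDV,\tilde\tau_\DID)$\\
Condition \ref{c:lag}(b) & $\tau_\att\ge\max(\tilde\tau_\LDV,\tilde\tau_\DID)$ & $\tilde\tau_\DID\le\tau_\att\le\tilde\tau_\LDV$\\
\hline
\end{tabular}
\end{center}
(ii) For every observed distribution satisfying \eqref{eq:DL}, the identified set of $\tau_\att$ under Assumption \ref{as:mean} and Conditions \ref{c:rev}, \ref{c:lag}(a) and \ref{c:fix}(a) is nonempty and equals $[\tilde\tau_\LDV,\tilde\tau_\DID]$.
\end{theorem}

Changing the signs of $U$ and the outcomes gives the version of part (ii) for Conditions \ref{c:lag}(b) and \ref{c:fix}(b). The theorem of \citet{DL} is the assertion that the interval in part (ii) is nonempty. Under their two alternative assumptions, the effect must be an endpoint. Theorem \ref{thm:mean} shows that the same interval covers the effect when both kinds of selection operate in the same direction, and that no point of it can be excluded. Thus no other use of the two periods gives a shorter interval in this model.

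Part (ii) treats the outcome as real-valued, with no known restriction on its range. Assumption \ref{as:mean}(b) also depends on the scale of the outcome. The next subsection has neither feature.

\subsection{Scale-free bracketing of the counterfactual distribution}

We now bound $F(y)=\pr_1\{Y_{t+1}(0)\le y\}$. The outcome may be continuous, discrete, mixed or ordinal. In place of Assumption \ref{as:mean}, we let time act through an unknown monotone transformation.

\begin{assumption}[Latent stationarity]\label{as:dist}
For $T=t,t+1$, we have $Y_T(0)=g_T(Z_T)$, where $g_T$ is a non-decreasing function on a common interval and $Z_T$ is a latent index. Moreover, (a) $Z_{t+1}\ci G\mid(U,Z_t)$ and $\pr(G=1\mid Z_t)<1$ almost surely; (b) $Z_t$ and $Z_{t+1}$ have the same conditional distribution given $U$.
\end{assumption}

Part (b) is a time-homogeneity condition, as in \citet{CFHN}. The changes-in-changes model of \citet{AI} requires the index to have a stable distribution given $G$, which generally fails under selection on $Z_t$. Assumption \ref{as:dist} requires stability only given $U$.

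\begin{condition}[Monotone selection and ordered types]\label{c:dist}
All of the following hold:
\begin{enumerate}
\item[(a)] $\pr(G=1\mid U=u,Z_t=z)$ is non-increasing in $u$ and in $z$;
\item[(b)] $\pr(U>u\mid Z_t=z)$ is non-decreasing in $z$, for every $u$;
\item[(c)] for every $z'$, $\pr(Z_{t+1}>z'\mid U=u,Z_t=z)$ is non-decreasing in $u$, and is non-decreasing in $z$ on each interval where $g_t$ is constant.
\end{enumerate}
\end{condition}

For example, Assumption \ref{as:dist}(b) and Conditions \ref{c:dist}(b) and (c) hold if $Z_T$ is a Gaussian $U$ plus an independent stationary Gaussian first-order autoregression with a nonnegative coefficient. If $g_t$ is strictly increasing, the last clause of Condition \ref{c:dist}(c) is void. Selection that increases in both arguments is covered by changing signs.

One end of the bracket is
\[
\tilde F_\LDV(y)=E_1\{\pr_0(Y_{t+1}\le y\mid Y_t)\}.
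\]
The other comes from plotting $F_{1,t}$ against $F_{0,t}$. Let $\mathcal R$ be the set of continuous, concave, non-decreasing functions $R$ on $[0,1]$ such that
\[
R(0)=0,\qquad R(1)=1,\qquad R\{F_{0,t}(y)\}=F_{1,t}(y)\ \text{ for all }y.
\]
An atom $y$ of $F_{0,t}$ leaves a \emph{gap} $(v_-,v_+)=(F_{0,t}(y-),F_{0,t}(y))$ in the plot. The function $R_*(v)=\int_0^v w\{Q_{0,t}(s)\}\,\dd s$ fills each gap with a straight line. Define $\bar R=R_*$ outside the gaps, and inside a gap define
\begin{equation}\label{eq:Rbar}
\bar R(v)=\min\big\{R_*(v_-)+s_-(v-v_-),\ R_*(v_+)-s_+(v_+-v)\big\}.
\end{equation}
Here $s_-$ is the left slope of $R_*$ at $v_-$ and $s_+$ is its right slope at $v_+$, with $s_-=\infty$ if $v_-=0$ and $s_+=0$ if $v_+=1$.

\begin{lemma}\label{lem:env}
If $e$ is non-increasing, then $R_*\in\mathcal R$ and $\bar R(v)=\max_{R\in\mathcal R}R(v)$ for every $v\in[0,1]$.
\end{lemma}

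\begin{theorem}\label{thm:dist}
(i) Under Assumption \ref{as:dist} and Condition \ref{c:dist}, the propensity score $e$ is non-increasing, and there is an $R\in\mathcal R$ such that, for all $y$,
\[
\tilde F_\LDV(y)\le F(y)\le R\{F_{0,t+1}(y)\}\le\bar R\{F_{0,t+1}(y)\}.
\]
(ii) Conversely, take any observed distribution with non-increasing $e$, and any $R\in\mathcal R$. There are data generating processes, indexed by $\theta\in[0,1]$, that yield this distribution and satisfy Assumption \ref{as:dist} and Condition \ref{c:dist}, and whose counterfactual distribution functions $F^{(\theta)}(y)$ are continuous in $\theta$ with
\[
F^{(1)}=\tilde F_\LDV,\qquad F^{(0)}=R\circ F_{0,t+1}.
\]
Hence the identified set of $F(y)$ is $[\tilde F_\LDV(y),\bar R\{F_{0,t+1}(y)\}]$ for every $y$.
\end{theorem}

Theorem \ref{thm:dist} covers every observed distribution. Either the propensity score is not non-increasing and the model is refuted, or the model fits and the bracket is sharp at each $y$. Unlike \eqref{eq:DL}, the model places no restriction on how $Y_{t+1}$ depends on $Y_t$ among the controls. In exchange, it orders the lagged outcomes of the two groups by likelihood ratio, which is stronger than stochastic order.

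If $F_{0,t}$ is continuous, there are no gaps and the bracket becomes
\[
\tilde F_\LDV(y)\le F(y)\le F_{1,t}\big[Q_{0,t}\{F_{0,t+1}(y)\}\big].
\]
The right side is the changes-in-changes formula. Each end is then attained at all $y$ simultaneously. The implied bounds on every quantile treatment effect, and on the average effect on every increasing scale, are therefore attained as well. For a discrete outcome, \eqref{eq:Rbar} extends the two neighboring segments of the plot across each gap.

The theorem also gives a second route to the original bracket.

\begin{corollary}\label{cor:disp}
Suppose that $e$ is non-increasing and that
\begin{equation}\label{eq:disp}
\int_0^v\{Q_{0,t+1}(s)-Q_{0,t}(s)-E_0(Y_{t+1}-Y_t)\}\,\dd s\ge0\qquad(0\le v\le1).
\end{equation}
Then $\tilde\tau_\LDV\le\tilde\tau_\DID$. If Assumption \ref{as:dist} and Condition \ref{c:dist} also hold, then $\tilde\tau_\LDV\le\tau_\att\le\tilde\tau_\DID$.
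\end{corollary}

Inequality \eqref{eq:disp} says that the centered control outcomes do not increase over time in the convex order \citep[Chapter 3]{SS}. It involves only two marginal distributions, and it can hold when mean reversion fails. For instance, let the control outcome be uniform on $\{1,2,3\}$ at time $t$, and let the values $2$ and $3$ trade places at time $t+1$. Then \eqref{eq:disp} holds, while $\Delta_0$ takes the values $0,1,-1$.

\subsection{Bracketing in longer panels}

Assumptions \ref{as:mean}(b) and \ref{as:dist}(b) require the types to be in a steady state apart from common time effects. With earlier outcomes and an additive fixed effect, we can drop this requirement. Suppose that we observe the history $H=(Y_{t-K},\ldots,Y_t)$, where $K\ge1$.

\begin{assumption}[Dynamic panel]\label{as:long}
For $T=t-K+1,\ldots,t+1$,
\[
Y_T(0)=U+\lambda_T+f(Y_{T-1})+\eps_T,
\]
where $U$ is integrable, the $\lambda_T$ are constants and $f$ is non-decreasing. Given some random vector $V$ that includes $U$ and $Y_{t-K}$, the errors are independent with mean zero. The conditional probability of $G=1$ given $V$ and all errors is a function $\pi(U,H)$ that is non-increasing in each argument. Finally, $E(\eps_T^2)\le\sigma^2$ and $e(H)=\pr(G=1\mid H)\le1-\eta$, with $\eta>0$.
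\end{assumption}

The initial outcome may depend on $U$ in any way, the dynamics may be explosive, and selection may use the whole history. Define
\[
\delta_T=E_1\{Y_T-f(Y_{T-1})\}-E_0\{Y_T-f(Y_{T-1})\}
\]
and
\[
\tilde\tau_{\DID,K}=\delta_{t+1}-\max_{t-K<T\le t}\delta_T,\qquad
\tilde\tau_{\LDV,K}=\mu_1-E_1\{E_0(Y_{t+1}\mid H)\}.
\]
The first is a difference-in-differences of residuals, and requires $f$ to be known or identified. In the model proposed by \citet{DL}, $f(y)=\beta y$. With $K\ge2$ and finite variances, the pre-treatment data then give
\[
\beta=\cov(Y_t-Y_{t-1},Y_{t-2})/\cov(Y_{t-1}-Y_{t-2},Y_{t-2})
\]
whenever the denominator is nonzero \citep{AHs}.

\begin{theorem}\label{thm:long}
(i) Under Assumption \ref{as:long},
\[
\tilde\tau_{\LDV,K}\le\tau_\att\le\tilde\tau_{\DID,K},\qquad
\tilde\tau_{\DID,K}-\tilde\tau_{\LDV,K}\le\frac{\sigma}{\sqrt{p\eta K}}.
\]
(ii) For every $K\ge1$ and $\sigma>0$, there are two data generating processes satisfying Assumption \ref{as:long} with $f=0$, $p=1/2$ and $\eta=1/3$ that yield the same observed distribution, and whose values of $\tau_\att$ differ by at least $\sigma/(28\sqrt K)$.
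\end{theorem}

Thus the worst-case width of any valid bracket is at least of order $\sigma K^{-1/2}$, even when $f$ is known. That long histories act as proxies for fixed effects is familiar from work on synthetic controls \citep{ADH,AHi}. Bounding a post-treatment bias by pre-treatment biases is the approach of \citet{BK}. Here the one-sided bound on the residual bias is a consequence of monotone selection, and the bracket can be computed without knowing $\sigma$ or $\eta$.

\section{Examples}

Both examples use numbers reported by \citet{DL}. They are plug-in illustrations and ignore sampling error.

\subsection{Employment in fast food restaurants}

For the minimum wage study of \citet{CK}, Ding and Li found that the data support \eqref{eq:DL}. They estimated $\tilde\tau_\DID$ as $2.446$ and, with a quadratic regression, $\tilde\tau_\LDV$ as $0.275$. Under Assumption \ref{as:mean} and Conditions \ref{c:rev}, \ref{c:lag}(a) and \ref{c:fix}(a), the interval $[0.275,2.446]$ estimates the identified set. Theorem \ref{thm:mean} also shows what a negative effect would require. Of the four cases in its table, only Conditions \ref{c:lag}(a) and \ref{c:fix}(b) together allow an effect below both estimands. In that case, the treated restaurants are of higher type than control restaurants with the same initial employment.

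\subsection{Crash counts as an ordinal outcome}

Table \ref{tab:crash} concerns the effect of rumble strips on crashes. The sample odds of treatment at one and two lagged crashes, $69/385$ and $21/115$, are slightly out of order, so we pool the counts of two or more.

\begin{table}[ht]
\centering
\caption{Road segments by number of crashes, pooled from Table 1 of \citet{DL}.}\label{tab:crash}
\begin{tabular}{c|rrrr|rrrr}
\hline
 & \multicolumn{4}{c|}{control, $Y_{t+1}$} & \multicolumn{4}{c}{treated, $Y_{t+1}$}\\
$Y_t$ & 0 & 1 & 2+ & total & 0 & 1 & 2+ & total\\
\hline
0 & 789 & 238 & 75 & 1102 & 183 & 39 & 10 & 232\\
1 & 235 & 95 & 55 & 385 & 40 & 22 & 7 & 69\\
2+ & 87 & 58 & 23 & 168 & 18 & 10 & 2 & 30\\
\hline
total & 1111 & 391 & 153 & 1655 & 241 & 71 & 19 & 331\\
\hline
\end{tabular}
\end{table}

The slopes of $R_*$ are $1.053$, $0.896$ and $0.893$, so the pooled data are compatible with the model of Theorem \ref{thm:dist}. The sharp brackets are
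\[
0.676\le F(0)\le0.707,\qquad 0.910\le F(1)\le0.917.
\]
The corresponding observed proportions among the treated are $0.728$ and $0.943$. Under the model, the treatment lowers the probability of at least one crash by $2.2$ to $5.2$ percentage points, and that of at least two crashes by $2.5$ to $3.2$ points. These conclusions use no numerical scores for the categories.

\section{Discussion}

The bracket of \citet{DL} does not need either of its endpoints to be correct. It covers the effect when selection on the fixed effect and selection on the lagged outcome are monotone in the same direction, and the types are in a steady state. These conditions concern a latent variable, so the data cannot confirm them. An analyst who reports the bracket should explain why they are plausible. Proposition \ref{prop:linear} shows that coverage fails if the directions are opposed.

Some questions remain. Our sharpness proofs use a type that is always treated, so a known bound on the latent treatment probability may shorten the brackets. Theorem \ref{thm:dist} identifies the range of $F(y)$ at each $y$, but does not assert that every distribution function between its two ends is attainable. Theorem \ref{thm:long} is optimal in its worst-case rate, and we do not claim that it is sharp for each observed distribution.

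\appendix
\section*{Appendix: Proofs}

A \emph{lower set} in an interval contains, with each point, all smaller points of the interval. We use Chebyshev's covariance inequality: two non-increasing functions of one real random variable have nonnegative covariance. The covariance is positive if both functions are strictly decreasing and the variable is not degenerate. We also use the following standard variant.

\begin{lemma}\label{lem:cov}
Let $Z$ and $\psi$ be random variables with $E|\psi|<\infty$, $E(\psi)=0$ and $E\{\psi1(Z\le z)\}\ge0$ for all $z$. If $\phi$ is non-increasing and $\phi(Z)\psi$ has an integrable positive part, then $E\{\phi(Z)\psi\}\ge0$.
\end{lemma}

\begin{proof}
Taking limits gives $E\{\psi1(Z\in A)\}\ge0$ for every lower set $A$. The truncation of $\phi$ to $[-n,n]$ is $\phi_n(z)=-n+\int_{-n}^n1\{\phi(z)>s\}\,\dd s$, and each set $\{\phi>s\}$ is a lower set. Hence $E\{\phi_n(Z)\psi\}\ge0$. Apply monotone convergence to the positive and negative parts.
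\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Let $D=Y_{t+1}(0)-Y_t$. Assumption \ref{as:mean}(a) gives $E(GD\mid U,Y_t)=\pi\Delta$. Therefore
\[
\cov(G,D\mid U)=\cov(\pi,\Delta\mid U),\qquad \cov(G,D\mid Y_t)=\cov(\pi,\Delta\mid Y_t).
\]
We have $\tilde\tau_\DID-\tau_\att=E_1(D)-E_0(D)=\cov(G,D)/\{p(1-p)\}$, and Assumption \ref{as:mean}(b) gives $\cov(G,D)=E\{\cov(G,D\mid U)\}$. This proves the first identity. For the second,
\[
\tilde\tau_\LDV-\tau_\att=p^{-1}E\big[e(Y_t)\{E_1(D\mid Y_t)-E_0(D\mid Y_t)\}\big],
\]
and the expression in square brackets equals $\cov(G,D\mid Y_t)/\{1-e(Y_t)\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Model \eqref{eq:linear} satisfies Assumption \ref{as:mean}, with $\Delta(u,y)=u+\lambda-(1-\beta)y$ and $\pi(u,y)=\Psi(c_1u+c_2y)$. By Chebyshev's inequality, $\cov(\pi,\Delta\mid U)$ has the sign of $c_2$ when $Y_t$ is not degenerate given $U$. This event has positive probability, and the covariance is zero otherwise. Likewise, $\cov(\pi,\Delta\mid Y_t)$ has the sign of $-c_1$ when $U$ is not degenerate given $Y_t$. Apply Lemma \ref{lem:bias}.
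\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
(i) Apply Lemma \ref{lem:cov} conditionally on $U$, with $Z=Y_t$, $\phi=\Delta(U,\cdot)$ and $\psi=\pm\{G-E(G\mid U)\}$. It shows that $\cov(\pi,\Delta\mid U)$ is nonnegative under Condition \ref{c:lag}(a) and nonpositive under Condition \ref{c:lag}(b). By Chebyshev's inequality given $Y_t$, $\cov(\pi,\Delta\mid Y_t)$ is nonpositive under Condition \ref{c:fix}(a) and nonnegative under Condition \ref{c:fix}(b). Lemma \ref{lem:bias} gives the table.

(ii) Fix $\theta\in[0,1]$. Draw $(G,Y_t)$ from the observed distribution. Given these, draw $Y_{t+1}(1)$ from the treated conditional distribution of $Y_{t+1}$ given $Y_t$, and draw $Y^*$ from the control conditional distribution. Set $U=1$ for controls. For treated units, let $U$ be Bernoulli$(\theta)$, independently of the other variables. Define
\begin{equation}\label{eq:a}
a=\pr(G=1\mid U=1)=\frac{p\theta}{1-p+p\theta}
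\end{equation}
and
\[
b=E_1\{\Delta_0(Y_t)\}-E_0\{\Delta_0(Y_t)\}=\tilde\tau_\DID-\tilde\tau_\LDV,\qquad
Y_{t+1}(0)=Y^*-(1-a)b(1-U).
\]
This process yields the observed distribution.

Assumption \ref{as:mean}(a) holds because $Y^*\ci(G,U)\mid Y_t$. The mean change in type $1$ is
\[
(1-a)E_0\{\Delta_0(Y_t)\}+aE_1\{\Delta_0(Y_t)\}=E_1\{\Delta_0(Y_t)\}-(1-a)b,
\]
which is also the mean change in type $0$. So Assumption \ref{as:mean}(b) holds. Since $\Delta(u,y)=\Delta_0(y)-(1-a)b(1-u)$, Condition \ref{c:rev} follows from \eqref{eq:DL}. The covariance in Condition \ref{c:lag} is zero in type $0$, and is $a(1-a)\{F_{1,t}(y)-F_{0,t}(y)\}\ge0$ in type $1$.

At $\theta=1$ there is only one type, so Condition \ref{c:fix} is void and part (i) gives $b\ge0$. For every $\theta$ we then have $\Delta(0,y)\le\Delta(1,y)$ and $\pi(0,y)=1\ge\pi(1,y)$, which is Condition \ref{c:fix}(a). Finally,
\[
\tau_\att=\tilde\tau_\LDV+(1-\theta)(1-a)b
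\]
moves continuously from $\tilde\tau_\DID$ to $\tilde\tau_\LDV$ as $\theta$ goes from $0$ to $1$. Part (i) excludes all other values.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:env}]
The function $w\circ Q_{0,t}$ is a non-increasing density on $(0,1)$. Also, $Q_{0,t}(s)\le y$ if and only if $s\le F_{0,t}(y)$, so $R_*\{F_{0,t}(y)\}=F_{1,t}(y)$. Thus $R_*\in\mathcal R$.

Every $R\in\mathcal R$ equals $R_*$ outside the gaps by continuity, and is at least $R_*$ on the gaps by concavity. For a gap $(v_-,v_+)$, the left slope of $R$ at $v_-$ is therefore at most $s_-$ if $v_->0$, and its right slope at $v_+$ is at least $s_+$ if $v_+<1$. Concavity and $R\le1$ give $R(v)\le\bar R(v)$ on the gap.

Now fix $v$ in the gap. The slope of $R_*$ there lies in $[s_+,s_-]$, so $\bar R(v)\ge R_*(v)$. Replace $R_*$ on this gap by two line segments that meet at $(v,\bar R(v))$. Their slopes are in non-increasing order and, by \eqref{eq:Rbar}, lie in $[s_+,s_-]$. The resulting function belongs to $\mathcal R$ and attains the bound.
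\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}(i)]
In this proof, $\pi(u,z)=\pr(G=1\mid U=u,Z_t=z)$. By Conditions \ref{c:dist}(a) and (b), $\bar\pi(z)=E\{\pi(U,z)\mid Z_t=z\}$ is non-increasing. The propensity score $e(y)$ is an average of $\bar\pi$ over the interval $\{z:g_t(z)=y\}$. These intervals are ordered as $y$ is, so $e$ is non-increasing.

Fix $y$ and let $A=\{z:g_{t+1}(z)\le y\}$, which is a lower set.

\emph{Lower bound.} Put $k(u,z)=\pr(Z_{t+1}\in A\mid U=u,Z_t=z)$. By Conditions \ref{c:dist}(b) and (c), $k$ is non-increasing in $u$, and $\bar k(z)=E\{k(U,z)\mid Z_t=z\}$ is non-increasing on each interval where $g_t$ is constant. Assumption \ref{as:dist}(a) and the law of total covariance give
\[
\cov\{G,1(Z_{t+1}\in A)\mid Y_t\}
=E\{\cov(\pi,k\mid Z_t)\mid Y_t\}+\cov\{\bar\pi(Z_t),\bar k(Z_t)\mid Y_t\}.
\]
Both terms are nonnegative by Chebyshev's inequality. Hence $\pr_1(Z_{t+1}\in A\mid Y_t)\ge\pr_0(Z_{t+1}\in A\mid Y_t)$ wherever $e(Y_t)>0$. Averaging over the treated gives $F(y)\ge\tilde F_\LDV(y)$.

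\emph{Upper bound.} The treated distribution of $Z_t$ has the non-increasing density $\ell=(1-p)\bar\pi/\{p(1-\bar\pi)\}$ with respect to the control distribution. Let $Q$ be the control quantile function of $Z_t$, and put $R(v)=\int_0^v\ell\{Q(s)\}\,\dd s$. For any lower set $B$, the set $\{s:Q(s)\in B\}$ is an initial interval of length $\pr_0(Z_t\in B)$. Therefore
\begin{equation}\label{eq:roc}
R\{\pr_0(Z_t\in B)\}=\pr_1(Z_t\in B).
\end{equation}
Taking $B=\{z:g_t(z)\le y'\}$ for each $y'$ shows that $R\in\mathcal R$. This function does not depend on $y$.

If $A$ is empty, then $F(y)=0$ and the bound is trivial. Otherwise we use the rearrangement argument of the Neyman--Pearson lemma, which also underlies the reversion toward the mean described by \citet{Sam}. Let $c(u)=\inf_{z\in A}\pi(u,z)$. Then $\pi(u,z)\ge c(u)$ for $z\in A$ and $\pi(u,z)\le c(u)$ for $z\notin A$, so
\[
\{\pi(U,Z_t)-c(U)\}\{1(Z_t\in A)-1(Z_{t+1}\in A)\}\ge0.
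\]
Take expectations. The term with $c(U)$ vanishes by Assumption \ref{as:dist}(b), and Assumption \ref{as:dist}(a) lets us replace $\pi(U,Z_t)$ by $G$. Thus $\pr_1(Z_{t+1}\in A)\le\pr_1(Z_t\in A)$. Since $\pr(Z_{t+1}\in A)=\pr(Z_t\in A)$, we also have $\pr_0(Z_t\in A)\le\pr_0(Z_{t+1}\in A)=F_{0,t+1}(y)$. By \eqref{eq:roc},
\[
F(y)\le\pr_1(Z_t\in A)=R\{\pr_0(Z_t\in A)\}\le R\{F_{0,t+1}(y)\}.
\]
Lemma \ref{lem:env} gives $R\le\bar R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}(ii)]
We construct two types and choose the time transformation so that the index is stationary in each.

\emph{Step 1: ranks.} Let $r$ be the right derivative of $R$, which is a finite, non-increasing density on $(0,1)$. Draw $G$ as Bernoulli$(p)$. Let $Z_t$ be uniform on $(0,1)$ for controls and have density $r$ for treated units. Put $g_t=Q_{0,t}$ and $Y_t=g_t(Z_t)$. Since $R\in\mathcal R$, the pair $(G,Y_t)$ has the observed distribution. Draw $Y_{t+1}(1)$ from the treated conditional distribution of $Y_{t+1}$ given $Y_t$.

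Under the observed control distribution, break ties in $Y_{t+1}$ by independent randomization. This gives a uniform rank $W$ with $Y_{t+1}=Q_{0,t+1}(W)$. In the construction, given $(G,Z_t)$, draw $W$ from the control conditional distribution of this rank given $Y_t$. Then $W$ is uniform among controls. Among the treated, it has the continuous distribution function
\[
L(v)=E_0\{r(Z_t)1(W\le v)\},
\]
and $L\{F_{0,t+1}(y)\}=\tilde F_\LDV(y)$. For $v\in(0,1)$, the variable $\{r(Z_t)-r(v)\}\{1(Z_t\le v)-1(W\le v)\}$ is nonnegative and has control mean $R(v)-L(v)$. Hence $L\le R$.

\emph{Step 2: the time transformation.} Set $U=1$ for controls, and let $U$ be an independent Bernoulli$(\theta)$ variable for treated units. With $a$ as in \eqref{eq:a}, the distribution functions of $Z_t$ and $W$ in type $1$ are
\[
J_t(v)=(1-a)v+aR(v),\qquad J_W(v)=(1-a)v+aL(v).
\]
Both are continuous increasing bijections of $[0,1]$, because $a\le p<1$. Put $h=J_W^{-1}\circ J_t$. From $L\le R$ we get $h(v)\ge v$. The identity $J_W\circ h=J_t$ reads
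\[
a\,[R(v)-L\{h(v)\}]=(1-a)\{h(v)-v\}.
\]
So $L\circ h\le R$ when $a>0$. This also holds when $a=0$, since $h$ is then the identity. Writing $R^{-1}$ for the quantile function of $R$, we conclude that
\begin{equation}\label{eq:order}
R^{-1}\{L(v)\}\le h^{-1}(v)\qquad(0<v<1).
\end{equation}
Define
\[
Z_{t+1}=\begin{cases}h^{-1}(W),&U=1,\\ R^{-1}\{L(W)\},&U=0,\end{cases}
\qquad g_{t+1}=Q_{0,t+1}\circ h,\qquad Y_{t+1}(0)=g_{t+1}(Z_{t+1}).
\]
Controls have $Y_{t+1}(0)=Q_{0,t+1}(W)$, so the process yields the observed distribution.

\emph{Step 3: the assumptions.} Assumption \ref{as:dist}(a) holds because $W\ci(G,U)\mid Z_t$ and $r$ is finite. In type $1$, both indices have distribution function $J_t=J_W\circ h$. In type $0$, $L(W)$ is uniform, so both have distribution function $R$. This is Assumption \ref{as:dist}(b). Type $0$ is treated with probability one, while
\[
\pr(G=1\mid U=1,Z_t=z)=\frac{p\theta r(z)}{1-p+p\theta r(z)},\qquad
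\pr(U=1\mid Z_t=z)=\frac{1-p+p\theta r(z)}{1-p+p\,r(z)}.
\]
The first expression is non-increasing in $z$ and the second is non-decreasing, which gives Conditions \ref{c:dist}(a) and (b). The conditional distribution of $W$ given $(U,Z_t)$ depends only on $g_t(Z_t)$. Together with \eqref{eq:order}, this gives Condition \ref{c:dist}(c).

\emph{Step 4: the counterfactual distribution.} With $v=F_{0,t+1}(y)$,
\[
F^{(\theta)}(y)=\pr_1\{h(Z_{t+1})\le v\}=\theta L(v)+(1-\theta)R\{h^{-1}(v)\}.
\]
The functions $J_t$ and $J_W$ are continuous in $\theta$ in the supremum norm, and $J_t$ has slope at least $1-p$. So $h^{-1}(v)=J_t^{-1}\{J_W(v)\}$ is continuous in $\theta$, and so is $F^{(\theta)}(y)$. Its values at $\theta=1$ and $\theta=0$ are $L(v)=\tilde F_\LDV(y)$ and $R(v)$. For the last assertion, choose $R$ with $R(v)=\bar R(v)$ by Lemma \ref{lem:env}, and use part (i) and the intermediate value theorem.
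\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:disp}]
First suppose that Assumption \ref{as:dist} and Condition \ref{c:dist} hold. Take $R$ from Theorem \ref{thm:dist}(i), with density $r$. The stochastic ordering in that theorem gives
\[
\int_0^1r(s)Q_{0,t+1}(s)\,\dd s\le\mu_0\le\tilde\mu_{0,\LDV},
\]
and shows that $rQ_{0,t+1}$ has an integrable positive part. Also $\int_0^1rQ_{0,t}=E_1(Y_t)$. Apply Lemma \ref{lem:cov} with $Z$ uniform, $\phi=r$, and $\psi$ the integrand of \eqref{eq:disp} evaluated at $Z$. It gives
\[
\int_0^1r(s)Q_{0,t+1}(s)\,\dd s\ge E_1(Y_t)+E_0(Y_{t+1}-Y_t)=\tilde\mu_{0,\DID}.
\]
This proves the second assertion. For the first, apply the second to the process with $\theta=1$ in Theorem \ref{thm:dist}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}(i)]
Let $\delta_U=E_1(U)-E_0(U)$. Assumption \ref{as:long} gives $E(\eps_{t+1}\mid V,H,G)=0$, so $\delta_{t+1}=\tau_\att+\delta_U$. For $t-K<T\le t$,
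\[
\delta_T=\delta_U+E_1(\eps_T)-E_0(\eps_T)=\delta_U+\frac{E\{\pi(U,H)\eps_T\}}{p(1-p)}.
\]
Hold $V$ and the other errors fixed. Because $f$ is non-decreasing, every coordinate of $H$ is non-decreasing in $\eps_T$, and so $\pi(U,H)$ is non-increasing in $\eps_T$. The conditional mean of $\eps_T$ is zero, so Chebyshev's inequality gives $\delta_T\le\delta_U$. Thus $\tau_\att\le\tilde\tau_{\DID,K}$.

Define $w=w(H)$ by \eqref{eq:w}, with $e(H)$ in place of $e(y)$. Then
\[
\tau_\att-\tilde\tau_{\LDV,K}=E_1\{E_0(U\mid H)-E_1(U\mid H)\}=E_0(wU)-E_1(U).
\]
This is nonnegative because $\cov(G,U\mid H)=\cov\{\pi(U,H),U\mid H\}\le0$.

For the width, let $\bar\eps=K^{-1}\sum_{T=t-K+1}^t\eps_T$. The variable $U+\bar\eps$ is a function of $H$, so $E_0\{w(U+\bar\eps)\}=E_1(U+\bar\eps)$. Using this, and bounding the maximum of the $\delta_T$ below by their average, we obtain
\[
\tau_\att-\tilde\tau_{\LDV,K}=E_1(\bar\eps)-E_0(w\bar\eps),\qquad
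\tilde\tau_{\DID,K}-\tau_\att\le E_0(\bar\eps)-E_1(\bar\eps).
\]
The width is therefore at most $E_0\{(1-w)\bar\eps\}$. The errors are uncorrelated, so $E_0(\bar\eps^{\,2})\le\sigma^2/\{K(1-p)\}$. Also
\[
E_0\{(1-w)^2\}\le E_0(w^2)=E_1(w)\le\frac{1-p}{p\eta}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}(ii)]
We construct a fixed effect of size about $\sigma K^{-1/2}$ whose sign remains uncertain after every possible history. A change in selection on that sign can then be offset by a change in $\lambda_{t+1}$.

\emph{Step 1: the history.} Put
\[
c=\frac1{5K},\qquad M=0.9\,\sigma\sqrt K,\qquad d=\frac{Mc}{2+c}=\frac{M}{10K+1}.
\]
Let $S$ be uniform on $\{-1,1\}$. Let $\zeta$ be independent of $S$, with density $(K+1)(1-x)^K$ on $(0,1)$. Set $U=dS$, $Y_{t-K}=0$ and $V=(U,\zeta,Y_{t-K})$. Given $V$, let $Y_{t-K+1},\ldots,Y_t$ be independent and take the values $SM$, $-SM$ and $0$ with probabilities
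\[
\frac{\zeta+c}{2+c},\qquad\frac{\zeta}{2+c},\qquad\frac{2(1-\zeta)}{2+c}.
\]
Then $E(Y_T\mid V)=U$, and we take $\lambda_T=0$ for $T\le t$. Since $E(\zeta)=1/(K+2)$, we have $E(\eps_T^2)\le E(Y_T^2)\le1.1M^2/K\le\sigma^2$.

\emph{Step 2: the conditional distribution of $S$.} Suppose that $H$ has $m$ positive and $n$ negative entries, and let $N=m+n$. Up to factors that depend only on $N$ and $K$, its probability given $S=1$ is
\[
\int_0^1(x+c)^mx^n(1-x)^{2K-N}\,\dd x
=\sum_{j=0}^m\binom mjc^j\frac{(N-j)!\,(2K-N)!}{(2K+1-j)!}
=\frac{N!\,(2K-N)!}{(2K+1)!}\,\Lambda(m,n),
\]
where
\[
\Lambda(m,n)=\sum_{j=0}^m\binom{2K+1}{j}c^j\prod_{i=0}^{j-1}\frac{m-i}{m+n-i}.
\]
Given $S=-1$, the roles of $m$ and $n$ are exchanged. Hence
\[
q=q(H)=\pr(S=1\mid H)=\frac{\Lambda(m,n)}{\Lambda(m,n)+\Lambda(n,m)}.
\]
Each factor $(m-i)/(m+n-i)$ lies in $[0,1]$, is non-decreasing in $m$ and is non-increasing in $n$. So $\Lambda$ has the same monotonicity, and
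\[
1\le\Lambda(m,n)\le(1+c)^{2K+1}\le\exp(3/5)<2.
\]
It follows that $1/3\le q\le2/3$. Extend $q$ to all real histories by counting the signs of the last $K$ entries. Then $q$ is non-decreasing in every entry.

\emph{Step 3: two selection rules.} For $\kappa\in\{0,1/9\}$, let
\[
\pr(G=0\mid V,H)=\begin{cases}q+\kappa,&S=1,\\ q-\kappa q/(1-q),&S=-1.\end{cases}
\]
Both expressions lie in $(0,1)$, and the first is at least the second. Both are non-decreasing in $q\in[1/3,2/3]$, because $\kappa\le(1-q)^2$. So the probability of treatment is non-increasing in $U$ and in $H$. Averaging over $S$ gives
\[
\pr(G=0\mid H)=q,\qquad \pr(S=1\mid H,G=0)=q+\kappa.
\]
Thus the distribution of $(H,G)$ does not depend on $\kappa$, and $p=1-E(q)=1/2$ and $e(H)\le2/3$.

\emph{Step 4: the final outcome.} Set $\lambda_{t+1}=-2\kappa d$ and $Y_{t+1}(1)=0$. Given $(V,H,G)$, let $Y_{t+1}(0)$ take values in $\{-\sigma,\sigma\}$ with mean $U+\lambda_{t+1}$. This is possible because $d\le0.09\sigma$, and Assumption \ref{as:long} holds. Among controls,
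\[
E_0(Y_{t+1}\mid H)=d\{2(q+\kappa)-1\}-2\kappa d=d(2q-1).
\]
A distribution on two given points is determined by its mean, so the two processes yield the same observed distribution. However,
\[
\tfrac12\mu_0+\tfrac12E_0(Y_{t+1})=E\{Y_{t+1}(0)\}=-2\kappa d.
\]
The two values of $\tau_\att$ therefore differ by
\[
\frac{4d}{9}\ge\frac{0.4\,\sigma}{11\sqrt K}\ge\frac{\sigma}{28\sqrt K}.\qedhere
\]
\end{proof}

\end{document}
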